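# Limits of sign-invariant convex penalties for sparse additive quantile models: exact rates without a compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Lv, He and Wang (2017) bounded the excess risk of a sparsity-smoothness penalized estimator without restricting the dependence among the $p$ covariates. We determine how far such a bound can be improved when the $s$ active components lie in a Sobolev ball of integer order $m$, and the errors are integrable, have a regular density and are independent of the covariates. For $s\ge2$, our lower bounds cover the whole solution path of every convex penalty that ignores the signs of the components and does not use the responses. The penalty need not be separable. The best worst-case rate is $s\sqrt{\log p/n}$ when $p$ is polynomially larger than $s^2\sqrt n$ and $s^2\log p$ is polynomially smaller than $n$. It is $(p^{2m-1}/n^{2m})^{1/(2m+1)}$ when $s$ is fixed and $p$ is polynomially smaller than $\sqrt n$. The retuned sparsity-smoothness estimator attains both rates. For $s=1$, $p\ge n^{1/3}$ and $\log p$ polynomially smaller than $n$, its exact worst-case rate under the best tuning is $n^{-4m/(6m+1)}+(\log p/n)^{2/3}$.

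**Keywords** Additive models · Compatibility condition · Lower bound · Quantile regression · Reproducing kernel Hilbert space · Slow rate

## 1 Introduction

We study prediction from $n$ independent observations on $p$ covariates with an unrestricted joint distribution, where $\log p$ may grow like a power of $n$. The data follow the sparse additive quantile model

$$y_i=\sum_{j\in S}f_j^*(x_{ij})+\epsilon_i,\qquad \mathbb P(\epsilon_i\le0\mid x_i)=\tau,\qquad |S|\le s, \tag{1}$$

with components in the unit ball of a Sobolev space of order $m$.

Under a compatibility or restricted eigenvalue condition, convex penalties yield rates of order $s(n^{-2m/(2m+1)}+\log p/n)$, sometimes up to a logarithmic factor. See Meier et al. (2009), Koltchinskii and Yuan (2010), Raskutti et al. (2012) and, for quantile regression (QR), Lv et al. (2018). Such conditions are hard to verify. Lv et al. (2017) dispensed with them and stated the slower bound $s(\log p/n)^{m/(2m+1)}$ for a sparsity-smoothness penalty. Tan and Zhang (2019) and Haris et al. (2019) gave further slow-rate upper bounds. These results leave open whether another tuning, or another convex penalty, could do much better.

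The lower bounds known to us concern linear least squares. Foygel and Srebro (2011) and Dalalyan et al. (2017) gave designs on which $\ell_1$ methods have prediction error of order $n^{-1/2}$. The closest work is Zhang et al. (2017). They extended this bound to all coordinate-separable convex penalties, and to some local minimizer of any separable nonconvex penalty. Their example has two nonzero coefficients, and its bound does not grow with $s$ or $p$. Kelner et al. (2021) obtained sample-complexity lower bounds for preconditioned Lasso methods.

We prove three results, for integer $m$ and under the error and dimension assumptions of Sect. 4.

First, for $s\ge2$ and large $p$, we prove the lower bound $s\sqrt{\log p/n}$, which is sharp in $s$, $p$ and $n$. It requires only that the penalty be convex, independent of the responses, and unchanged when a component changes sign. It therefore covers many nonseparable penalties devised for correlated covariates.

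Second, for fixed $s\ge2$ and $p$ polynomially below $\sqrt n$, we find the exact rate for the same class of penalties. It exceeds the univariate rate by the factor $p^{(2m-1)/(2m+1)}$.

Third, we show that the sparsity-smoothness estimator can be polynomially suboptimal under every tuning with only one active covariate. For $m=2$ and polynomial $p\ge n^{4/13}$, its exact rate is $n^{-8/13}$, whereas the minimax rate is $n^{-4/5}$.

Several ingredients have precedents. Nearly cancelling covariates appear in the linear examples above. Overfitting on a convex hull is familiar from aggregation (Lecué and Mendelson 2009). Oymak et al. (2015) used Pareto domination to treat all combinations of penalties at once. Our upper bound for $s=1$ uses a variance-like term similar to that of $Q$-aggregation (Dai et al. 2012).

Section 2 describes the penalties, and Sect. 3 gives the main construction. The theorems are stated in Sect. 4 and illustrated in Sect. 5. Section 6 discusses their scope, and the Appendix contains the remaining proofs.

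## 2 Penalized approaches

### 2.1 Preambles

Fix $\tau\in(0,1)$ and an integer $m\ge1$. Let $\mathcal H$ be the Sobolev space on $[0,1]$ with

$$\|g\|_{\mathcal H}^2=C_m\int_0^1\{g^2+(g^{(m)})^2\},$$

where $C_m$ is chosen so that $\|g\|_\infty\le\|g\|_{\mathcal H}$. This reproducing kernel Hilbert space satisfies the entropy assumption of Lv et al. (2017) with $\alpha=1-1/(2m)$.

A *design* is a distribution $\mathbb Q$ on $[0,1]^p$, with marginals $\mathbb Q_j$. Put

$$\mathcal H_j=\Big\{g\in\mathcal H:\int g\,d\mathbb Q_j=0\Big\},\qquad \mathcal F=\mathcal H_1\times\dots\times\mathcal H_p .$$

A tuple $f\in\mathcal F$ is evaluated as $f(x)=\sum_jf_j(x_j)$, and $\|f\|_{\mathcal H,1}=\sum_j\|f_j\|_{\mathcal H}$. The class $\mathcal F_s$ consists of the tuples with at most $s$ nonzero components, each of norm at most one. We write $\|\cdot\|_2$ for the population $L^2$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. As in the proofs of Lv et al. (2017), the intercept is known and equals zero.

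With the check loss $\rho_\tau(u)=u(\tau-1\{u\le0\})$, define

$$\mathcal E_n(f)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-f(x_i)),\qquad \mathcal E(f)=\mathbb E\rho_\tau(y-f(x)),\qquad \mathcal R(f)=\mathcal E(f)-\mathcal E(f^*).$$

### 2.2 Regularized QR with sign-invariant penalties

Lv et al. (2017) adopt the penalty of Meier et al. (2009) and solve

$$\min_{f\in\mathcal F}\{\mathcal E_n(f)+\lambda I_n(f)\},\qquad I_n(f)=\sum_{j=1}^p\sqrt{\|f_j\|_n^2+\rho\|f_j\|_{\mathcal H}^2}. \tag{2}$$

Our lower bounds concern two larger families.

**Definition 1** A *sign-invariant penalty* is a convex function $\Omega:\mathcal F\to[0,\infty]$ with $\Omega(0)=0$ and $\Omega(\pm f_1,\dots,\pm f_p)=\Omega(f)$ for all choices of signs. It may depend on $\mathbb Q$, on the error law and, measurably, on $x_1,\dots,x_n$. It may not depend on the responses. Its *path* is the set of all $\hat f$ that minimize $\mathcal E_n$ over $\{f:\Omega(f)\le\Omega(\hat f)\}$.

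The path contains every minimizer of $\mathcal E_n+\lambda\Omega$ and of the constrained version. A lower bound on the whole path thus holds however $\lambda$ is selected.

**Definition 2** A *two-norm fit* is a minimizer of

$$\mathcal E_n(f)+\sum_{j=1}^p\omega(\|f_j\|_n,\|f_j\|_{\mathcal H})$$

for some seminorm $\omega$ on $\mathbb R^2$ that is nondecreasing in each argument on $[0,\infty)^2$.

Here $\omega$ may be chosen with knowledge of all the data and of $f^*$. Two-norm fits include the solutions of (2) for all $(\lambda,\rho)$. They also include the fits with penalty $\sum_j(\lambda_1\|f_j\|_n+\lambda_2\|f_j\|_{\mathcal H})$.

## 3 Construction of an unfavorable design

A sign-invariant penalty charges the same amount for components that nearly cancel as for components that add up. If it admits many small signals of the first kind, it must admit many large functions of the second kind. By convexity it also admits their averages, which can fit the noise.

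Let $d\ge1$, and let $N$ be a power of two. Let $T$ be uniform on $\{1,\dots,d\}$. Independently, let $\zeta\in\{\pm1\}^N$ be uniform on the rows of a Hadamard matrix and their negatives. The pair $(T,\zeta)$ takes $2dN$ equally likely values. For $h=(k,\sigma)\in\{1,\dots,N\}\times\{\pm1\}^d$, define

$$u_h=\sigma_T\zeta_k. \tag{3}$$

Each $u_h$ is a symmetric sign, and those with different $k$ are orthogonal.

Let $s$ be even and $0<\pi\le1/2$. Draw an independent label $L$ with $\mathbb P(L=0)=1-\pi$ and $\mathbb P(L=l)=\pi/s$ for $1\le l\le s$. For each $h$ and $1\le l\le s$, set $Z_{h,l}=u_h$ when $L\ne l$. When $L=l$, let $Z_{h,l}$ be a fresh symmetric sign, independent of everything else.

The covariates are the $sN2^d$ variables $(1+Z_{h,l})/2$. In this and every later construction, unused covariates are constant, so their centered components vanish almost surely.

Each centered component of a covariate $(1+Z_{h,l})/2$ is almost surely a multiple of $Z_{h,l}$. Fix $A\in(0,1]$ such that $x\mapsto A(2x-1)$ has norm at most one. The candidate signals are

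$$f^h=A\sum_{l=1}^s(-1)^lZ_{h,l}\in\mathcal F_s,\qquad |f^h|\le2\cdot1\{L\ne0\}.$$

We measure errors with the convex Huber function, $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise.

**Proposition 1** *In this design, suppose that $\mathbb E\psi(f-f^h)\le\pi A^2/4$. Then $\sum_j\|f_j\|_n\ge sA/2$. Moreover, there is $g^h\in\mathcal F$ such that $\Omega(g^h)\le\Omega(f)$ for every sign-invariant penalty, and*

$$|g^h-(sA/2)u_h|\le2\cdot1\{L\ne0\}.$$

*Proof* Let $\beta_l$ be the coefficient of $Z_{h,l}$ in $f$. Given $L=l$, this sign is independent of all other covariates. Since $\psi(w+v)+\psi(w-v)\ge2\psi(v)$,

$$\frac\pi s\sum_l\psi\big(\beta_l-(-1)^lA\big)\le\mathbb E\psi(f-f^h)\le\pi A^2/4.$$

Jensen's inequality gives $\sum_l|\beta_l-(-1)^lA|\le sA/2$. Hence $\sum_l\min(|\beta_l|,A)\ge sA/2$, which proves the first claim.

Choose $0\le b_l\le\min(|\beta_l|,A)$ with $\sum_lb_l=sA/2$. Multiplying the components of $f$ by suitable numbers in $[-1,1]$ produces $g^h=\sum_lb_lZ_{h,l}$. The result is a convex combination of sign changes of $f$, so $\Omega$ does not increase. The bound on $g^h$ follows from the definition of $Z_{h,l}$. □

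## 4 Statistical theory

**Assumption B1** The errors are independent of the covariates and have a fixed law with $\mathbb P(\epsilon\le0)=\tau$ and $\mathbb E|\epsilon|<\infty$. Their density is bounded, and is bounded away from zero near the origin.

This assumption is in force throughout. The excess loss of a shift $u$ is $\int_0^u\{\mathbb P(\epsilon\le t)-\tau\}\,dt$, so

$$c\,\mathbb E\psi(f-f^*)\le\mathcal R(f)\le C\,\mathbb E\psi(f-f^*). \tag{4}$$

Thus the calibration inequality assumed by Lv et al. (2017) holds on every uniformly bounded class, even for the $L^2$ norm.

**Assumption B2** For a fixed $\nu\in(0,1)$, one of the following regimes holds, and $R_n$ is defined accordingly.

- **(H)** $s^2\sqrt n\le p^\nu$ and $s^2\log p\le n^\nu$. Here $R_n=s\sqrt{\log p/n}$.
- **(M)** $s$ is fixed and $\max(s,2)\le p\le n^{\nu/2}$. Here $R_n=(p^{2m-1}/n^{2m})^{1/(2m+1)}$.

In the theorems, $\delta\in(0,1)$ is fixed and $n$ is sufficiently large. The positive constants $c,C$ depend only on $\delta,m,\tau,\nu$, the error law and, under (M), on $s$.

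**Theorem 1** *Let $s\ge2$ and let Assumption B2 hold. There is a design with the following property. For every sign-invariant penalty there is a nonrandom $f^*\in\mathcal F_s$ such that, with probability at least $1-\delta$,*

$$\mathcal R(\hat f)\ge cR_n\quad\text{for every }\hat f\text{ on its path}.$$

The estimator (2) reaches this limit, and selecting both of its parameters from the data does not take it further.

**Theorem 2** *Let Assumption B2 hold.*

*(i) Take $\rho=1$ and $\lambda=C_1R_n/s$, where $C_1$ is a suitably large constant. For every design and every $f^*\in\mathcal F_s$, with probability at least $1-\delta$, all solutions of (2) satisfy $\mathcal R(\hat f)\le CR_n$.*

*(ii) If $s\ge2$, there are a design and $f^*\in\mathcal F_s$ such that, with probability at least $1-\delta$, all two-norm fits satisfy $\mathcal R(\hat f)\ge cR_n$.*

Under (H), part (i) is the usual slow-rate argument. We include it to show that Theorem 1 is sharp.

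Lv et al. (2017) take $\lambda$ of order $(\log p/n)^{m/(2m+1)}$ and state a bound of order $s\lambda$. The next result shows that their bound cannot be improved at that tuning.

**Proposition 2** *Let $2\le s\le p$, and let $\lambda\in[n^{-1/2},1/s]$ be nonrandom. There are a design and $f^*\in\mathcal F_s$ such that, with probability tending to one, all solutions of (2), for all $\rho$, satisfy $\mathcal R(\hat f)\ge cs\lambda$.*

These examples rely on cancellation between active components. With one active component there is no such cancellation, and a different rate appears.

**Theorem 3** *Let $s=1$, $p\ge2$ and $\log p\le n^\nu$ for a fixed $\nu\in(0,1)$. Put*

$$R_n^{(1)}=\min\left\{\Big(\frac{p^{2m-1}}{n^{2m}}\Big)^{1/(2m+1)},\ \ n^{-4m/(6m+1)}+\Big(\frac{\log p}n\Big)^{2/3}\right\}.$$

*(i) For every design and every $f^*\in\mathcal F_1$, there is a nonrandom pair $(\lambda,\rho)$ such that, with probability at least $1-\delta$, all solutions of (2) satisfy $\mathcal R(\hat f)\le CR_n^{(1)}$. The pair depends on $\mathbb Q$ and $f^*$ only through $\|f^*\|_2$.*

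*(ii) There are a design and $f^*\in\mathcal F_1$ such that, with probability tending to one, all two-norm fits satisfy $\mathcal R(\hat f)\ge cR_n^{(1)}$.*

In part (ii), many covariates can reproduce the signal. Adding an orthogonal function to a large component increases its empirical norm only to second order. A fit can therefore split the signal among these covariates and let each share absorb some noise almost free of charge.

## 5 Examples

### 5.1 Twice differentiable components

For $m=2$, fixed $s$ and $\log p\le n^\nu$, Table 1 lists the worst-case orders of the excess risk. The first row is the usual minimax benchmark (Raskutti et al. 2012). The remark after Lemma 3 verifies that it is attainable for the check loss on every design.

**Table 1** Excess risk without a condition on the design

| Procedure | Setting | Order |
|---|---|---|
| Minimizing $\mathcal E_n$ over $\mathcal F_s$ | fixed $s$ | at most $n^{-4/5}+\log p/n$ |
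| (2), best tuning | $s=1$, $p\le n^{4/13}$ | $p^{3/5}n^{-4/5}$ |
| (2), best tuning | $s=1$, $p\ge n^{4/13}$ | $n^{-8/13}+(\log p/n)^{2/3}$ |
| Best sign-invariant penalty | $s\ge2$, (M) | $p^{3/5}n^{-4/5}$ |
| Best sign-invariant penalty | $s\ge2$, (H) | $(\log p/n)^{1/2}$ |
| (2), tuning of Lv et al. (2017) | $s\ge2$ | at least $(\log p/n)^{2/5}$ |

### 5.2 Penalties covered by Theorem 1

Any nondecreasing convex function of the component norms is convex and sign-invariant. Examples are the three-term penalty of Meier et al. (2009), the elastic net of Suzuki and Sugiyama (2013), and sorted or overlapping-group norms of $(\|f_j\|_n)_j$. Weights computed from the covariates and restrictions to spline subspaces are allowed.

Another example is the nuclear norm of the matrix $(f_j(x_{ij}))_{i,j}$. This is the additive analogue of the trace Lasso, which Grave et al. (2011) designed for correlated covariates. Under Assumption B2 with $s\ge2$, none of these penalties improves on the retuned estimator (2) in the worst case.

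## 6 Conclusion

In regime (H) with $s\ge2$, the exponent $m/(2m+1)$ in the bound of Lv et al. (2017) can be raised to $1/2$ by retuning. No sign-invariant convex penalty raises it further. In regime (M), every such penalty pays a polynomial factor in $p$. Two-norm fits can lose a polynomial factor even with one active covariate.

The unfavorable designs are discrete and change with $n$. The theorems do not cover nonconvex penalties, weights learned from the responses, or penalties on differences between components. They are also not statements of computational hardness. We have not determined the exact order for $s\ge2$ in the window $p=n^{1/2+o(1)}$, or for growing $s$ outside (H).

## Appendix: Main proofs

Put $a_i=\tau-1\{\epsilon_i\le0\}$ and

$$\mathcal L_n(g)=\frac1n\sum_i\{\rho_\tau(\epsilon_i-g(x_i))-\rho_\tau(\epsilon_i)\},\qquad \mathcal L(g)=\mathbb E\mathcal L_n(g).$$

Then $\mathcal E_n(f)-\mathcal E_n(f^*)=\mathcal L_n(f-f^*)$. We have

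$$\mathcal L_n(g)=-\langle a,g\rangle_n+\frac1n\sum_iM(\epsilon_i,g(x_i)),\qquad 0\le M(\epsilon,u)\le|u|1\{|\epsilon|\le|u|\}, \tag{5}$$

where $M$ is 1-Lipschitz in $u$.

"With high probability" means with probability tending to one. Conditioning on the covariates includes the latent variables used to build them. In the lower bounds, $c$ and $C$ do not depend on the small parameters $\delta,t,\gamma,\eta$. Symmetrization, contraction, the Efron–Stein inequality and convex concentration are used in their standard forms (Boucheron et al. 2013).

**Lemma 1** *Let $D\to\infty$ with $D\log n=o(n)$. Consider $D$ disjoint events, called cells, that are independent of $\epsilon$ and have probability at least $1/(8D)$ each. With high probability, every $g$ that is constant on each cell and zero elsewhere satisfies*

$$|\langle a,g\rangle_n|\le\{2(D/n)\mathbb E\psi(g)\}^{1/2}+2\mathbb E\psi(g), \tag{6}$$

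$$\mathcal L_n(g)\le-\langle a,g\rangle_n+C\|g\|_2^2+o(D/n), \tag{7}$$

*where the last term does not depend on $g$.*

*Proof* By Chernoff's bound, with high probability every cell count $n_e$ is within a factor two of its mean. Condition on such covariates.

Let $S_e$ be the sum of the $a_i$ in cell $e$. The variables $S_e^2/n_e$ are independent, with means at most $1/4$ and bounded variances. Hence their sum is at most $D$ with high probability. Cauchy–Schwarz bounds the contribution of $g1\{|g|\le1\}$ by the first term of (6). The second term covers the rest, since $|g|\le\psi(g)$ when $|g|>1$.

For (7), let $F_e(u)$ count the observations in cell $e$ with $|\epsilon_i|\le u$. Put $W_e=\sup_{u\ge0}\{F_e(u)-\beta n_eu\}$. Because the density is bounded, a large constant $\beta$ gives

$$\mathbb P\{F_e(k/(\beta n_e))\ge k\}\le\binom{n_e}k\Big(\frac{Ck}{\beta n_e}\Big)^k\le2^{-k}.$$

If $W_e>w>0$, this event occurs for some integer $k>w$. Therefore $\mathbb EW_e^2\le C$.

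If $g=u$ on cell $e$, the sum of the remainders in (5) over that cell is at most

$$|u|F_e(|u|)\le(\beta+1)n_eu^2+W_e^2/n_e.$$

Finally, $n^{-1}\sum_eW_e^2/n_e=O_{\mathbb P}(D^2/n^2)$, which proves (7). □

The next lemma shows that any fixed fraction of the sign patterns can correlate with the noise.

**Lemma 2** *Let $d\to\infty$ with $dN\log n=o(n)$. For $k\le N$, let $T_k\in\{0,\dots,d\}$ and $\zeta_k\in\{\pm1\}$ be independent of $\epsilon$, with $\mathbb P(T_k=b)\ge1/(2d)$ for $b\ge1$. Put $u_{k,\sigma}=\sigma_{T_k}\zeta_k$, where $\sigma_0=0$.*

*Let $\mathcal U\subset\{1,\dots,N\}\times\{\pm1\}^d$ depend only on the covariates, with $|\mathcal U|\ge\delta N2^d$. With high probability there are $\mathcal K\subset\{1,\dots,N\}$ and elements $h_k=(k,\sigma^k)\in\mathcal U$, $k\in\mathcal K$, such that*

$$\bar u=\frac1N\sum_{k\in\mathcal K}u_{h_k}\quad\text{satisfies}\quad\langle a,\bar u\rangle_n\ge c\delta\sqrt{d/n}. \tag{8}$$

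*The probability bound is uniform in $\mathcal U$. If $\mathcal U$ is the whole set, one may take $\delta=1$ and $\mathcal K=\{1,\dots,N\}$.*

*Proof* Put $\Sigma_k=\{\sigma:(k,\sigma)\in\mathcal U\}$ and $\mathcal K=\{k:|\Sigma_k|\ge\delta2^{d-1}\}$. Then $|\mathcal K|\ge\delta N/2$.

With high probability, each event $\{T_k=b\}$ with $b\ge1$ contains at least $n/(4d)$ observations. Condition on such covariates, and define

$$Y_{kb}=\frac1n\sum_{i:T_{ik}=b}a_i\zeta_{ik},\qquad Y_k=\max_{\sigma\in\Sigma_k}\sum_{b=1}^d\sigma_bY_{kb}.$$

For fixed $k$, the $Y_{kb}$ are independent and centered. Comparing second and fourth moments gives $\mathbb E|Y_{kb}|\ge c/\sqrt{nd}$.

For large $d$ we have $\sum_{i<d/4}\binom di<\delta2^{d-1}$. By the Sauer–Shelah lemma, each $\Sigma_k$ with $k\in\mathcal K$ realizes all sign patterns on some set of at least $d/4$ coordinates. Choose $\sigma$ as a function of the $Y_{kb}$ on that set, matching their signs. The other coordinates contribute mean zero, so $\mathbb EY_k\ge c\sqrt{d/n}$.

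The Efron–Stein inequality gives $\operatorname{Var}Y_k\le\sum_b\operatorname{Var}Y_{kb}\le1/n$. The average of the $Y_k$ over $\mathcal K$ therefore also has variance at most $1/n$. Since $d\to\infty$, Chebyshev's inequality gives (8). □

We use the following encoding twice. Put $v(b,z)=(4b-1+z)/(8d)$ for $1\le b\le d$ and $z=\pm1$. These are the grid points $i/(4d)$, $1\le i\le2d$. For large $d$, summing disjoint rescaled smooth bumps gives functions $\phi_\sigma$ with

$$\phi_\sigma(v(b,z))=\sigma_bz,\qquad \phi_\sigma=0\text{ on }[0.55,1],\qquad\|\phi_\sigma\|_{\mathcal H}\le Cd^m. \tag{9}$$

*Proof of Theorem 1*

**Step 1: ranking the candidates.** In both regimes the candidates $f^h$ are indexed by $\{1,\dots,N\}\times\{\pm1\}^d$, and $R:=dN/n\asymp R_n$. Call $f$ *$h$-accurate* if $\mathbb E\psi(f-f^h)\le\eta R$.

Write $h'\preceq h$ if every $h$-accurate $f$ admits an $h'$-accurate $f'$ with $\Omega(f')\le\Omega(f)$. This is a total preorder, because the sets

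$$\{z\in[0,\infty]:z\ge\Omega(f)\text{ for some $h$-accurate }f\}$$

are nested. Let $\mathcal U$ consist of the first $\lceil\delta N2^d\rceil$ indices in this order, with ties broken by a fixed rule. It depends only on the covariates. Lemma 2 supplies $\mathcal K$, $h_k$ and $\bar u$. In both designs, orthogonality gives $\|\bar u\|_2^2\le1/N$.

Draw the true index $h$ uniformly, independently of the covariates and errors. With probability $1-\delta-o(1)$ it lies outside $\mathcal U$. In that case, for each $h$-accurate $f$,

$$\{g:\Omega(g)\le\Omega(f)\}\text{ contains an $h_k$-accurate element for every }k\in\mathcal K. \tag{10}$$

We show that, outside a further event of probability $\delta+o(1)$, this sublevel set contains some $g$ with $\mathcal E_n(g)<\mathcal E_n(f)$. No $h$-accurate function is then on the path. Averaging over $h$ yields a fixed $h$ for which this holds with probability $1-2\delta-o(1)$. The theorem follows from (4) after replacing $\delta$ by $\delta/3$.

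**Step 2: regime (H).** Round $s$ down to an even integer. Use the design of Sect. 3 with $d=\lfloor(1-\nu)\log_2p\rfloor$ and $\pi=\gamma R$. Let $N$ be the largest power of two not exceeding $s\sqrt{n/d}$. Then

$$sN2^d\le p,\qquad R\asymp s\sqrt{d/n}\asymp s^2/N.$$

Since $nR\to\infty$, with high probability

$$\frac1n\sum_{i:L_i\ne0}(1+|\epsilon_i|)\le C\gamma R.$$

On $\{L=0\}$, every additive function is a function of $(T,\zeta)$. Apply (5) and (6) to these cells, and use nonnegativity of the check loss on $\{L\ne0\}$. Every $h$-accurate $f$ then satisfies

$$\mathcal L_n(f-f^h)\ge-C(\sqrt\eta+\gamma)R.$$

Take $\eta\le\gamma A^2/4$ and $0<t\le1$. By (10), Proposition 1 and convexity, the sublevel set contains $g=(t/N)\sum_{k\in\mathcal K}g^{h_k}$. This function satisfies

$$|g-f^h-(tsA/2)\bar u|\le4\cdot1\{L\ne0\}.$$

Apply (7) to the cells of $(T,\zeta)$, and then use (8) and the Lipschitz property of the loss. We obtain

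$$\mathcal L_n(g-f^h)\le\{-c\delta t+Ct^2+C\gamma+o(1)\}R.$$

Choosing first $t$, then $\gamma$, then $\eta$ small gives $\mathcal E_n(g)<\mathcal E_n(f)$.

**Step 3: regime (M).** Take $N=\lfloor p/2\rfloor$ and $d=\lceil(n/N^2)^{1/(2m+1)}\rceil$, so that $R\asymp d^{-2m}/N$. Let $X_{k,1}=v(T_k,\zeta_k)$, $k\le N$, be independent and uniform on the grid.

Draw an independent $L\in\{0,1\}$ with $\mathbb P(L=1)=1/(2N)$. If $L=0$, set $X_{k,2}=X_{k,1}$ for all $k$. If $L=1$, draw all the $X_{k,2}$ afresh, independently and uniformly on the grid. With $A=td^{-m}$, put

$$f^{(k,\sigma)}=A\{\phi_\sigma(X_{k,1})-\phi_\sigma(X_{k,2})\}.$$

For small $t$ these candidates lie in $\mathcal F_2$, and $\|f^h\|_2^2\le Ct^2R$. In this step, supremum norms are taken on the support of the design.

Let $f$ be $h$-accurate and put $\Delta=f-f^h$. Given $L=1$, the components are independent and centered. Jensen's inequality gives $\mathbb E\psi(\Delta_j)\le2N\eta R$. Each grid point has mass $1/(2d)$, so

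$$\|\Delta_j\|_\infty^2\le C\eta d^{1-2m}=o(1),\qquad\|\Delta_j\|_2^2\le C\eta d^{-2m}. \tag{11}$$

Given either value of $L$, $\Delta$ is therefore a sum $S$ of independent centered terms bounded by one. If $S$ has variance $w$, then $\mathbb ES^4\le w+3w^2$. Since $\psi(u)\ge u^2/(1+|u|)$, Cauchy–Schwarz gives

$$\mathbb E\psi(S)\ge\frac{w^2}{w+\mathbb E|S|^3}\ge\frac w{1+\sqrt{1+3w}}.$$

Both conditional expectations of $\psi(\Delta)$ tend to zero. It follows that $\|\Delta\|_2^2\le C\eta R$.

The additive functions span a subspace $\mathbb V\subset L^2(\mathbb Q)$ of dimension at most $4dN$. Expanding in an orthonormal basis and using Markov's inequality, we have with probability at least $1-\delta$

$$|\langle a,g\rangle_n|\le\sqrt{R/\delta}\,\|g\|_2\quad\text{for all }g\in\mathbb V. \tag{12}$$

Thus $\mathcal L_n(f-f^h)\ge-C\sqrt{\eta/\delta}\,R$ for every $h$-accurate $f$.

Next let $\kappa=Cd^{1/2-m}$, and consider the class $\{g\in\mathbb V:\|g\|_2\le\sqrt R,\ \|g\|_\infty\le\kappa\}$. On this class, the remainder in (5) involves only observations with $|\epsilon_i|\le\kappa$. By symmetrization and contraction, its largest deviation from its mean has expectation at most

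$$4\sqrt R\,\{\mathbb P(|\epsilon|\le\kappa)\dim\mathbb V/n\}^{1/2}=o(R).$$

Hence (7) holds on this class with high probability, with remainder $o(R)$.

For each $k\in\mathcal K$, take the element supplied by (10) and keep only its component $(k,1)$. This does not increase $\Omega$. Sum these components and divide by $N$. The result $g$ lies in the sublevel set. By (11) and independence,

$$\|g-A\bar u\|_2^2\le C\eta R,\qquad\|g-f^h\|_2^2\le C(t^2+\eta)R,\qquad\|g-f^h\|_\infty\le\kappa.$$

Also $\langle a,f^h\rangle_n=O_{\mathbb P}(\sqrt{R/n})=o_{\mathbb P}(R)$, because $h$ is independent of the covariates and errors. Since $A\sqrt{d/n}\asymp tR$, inequalities (7), (8) and (12) give

$$\mathcal L_n(g-f^h)\le\{-c\delta t+Ct^2+C\sqrt{\eta/\delta}+o(1)\}R.$$

Choosing $t$ and then $\eta$ small completes the proof. □

For the upper bounds, let $\xi_i$ be independent symmetric signs and put $\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\langle\xi,g\rangle_n|$. If $\mathcal G$ is uniformly bounded by $B$, symmetrization and contraction give

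$$\mathbb E\sup_{\mathcal G}|\mathcal L_n-\mathcal L|\le4\mathfrak R(\mathcal G),\qquad\mathbb E\sup_{g\in\mathcal G}\big|\|g\|_n^2-\|g\|_2^2\big|\le8B\,\mathfrak R(\mathcal G). \tag{13}$$

**Lemma 3** *Let $p\ge2$, let $\mathcal S$ be a family of subsets of $\{1,\dots,p\}$ of size at most $\ell$, and put $\Lambda=\log(p|\mathcal S|)$. Let $\mathcal G$ consist of the $g\in\mathcal F$ supported on a member of $\mathcal S$ with $\|g\|_{\mathcal H,1}\le1$ and $\|g\|_2\le r$. For every design, $\mathfrak R(\mathcal G)\le C\sqrt{\Lambda/n}$. Moreover, for every integer $d\ge1$,*

$$\mathfrak R(\mathcal G)\le C\left\{r\sqrt{\frac{\ell d+\Lambda}n}+\frac{\ell d+\Lambda}n+d^{-m}\sqrt{\frac{d+\Lambda}n}\right\}.$$

*Proof* For any probability measure $P$ on $[0,1]$, the $i$th singular value of the embedding $\mathcal H\to L^2(P)$ is at most $Ci^{-m}$. We recall the argument, which goes back to Birman and Solomjak (1967). Cut $[0,1]$ at $O(d)$ points so that every remaining open interval has length and $P$-mass at most $1/d$. Keep the values at the cut points, and use a Taylor polynomial of degree $m-1$ on each interval. This operator has rank $O(d)$ and error at most $Cd^{-m}\|g\|_{\mathcal H}$.

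Condition on the covariates. Let $E_j$ be the embedding for the $j$th empirical marginal, with values in $(\mathbb R^n,\|\cdot\|_n)$. Let $P_S$ project onto the sum, over $j\in S$, of the leading $d$-dimensional singular spaces of $E_j$. For $j\in S$, the map $(I-P_S)E_j$ has operator norm at most $Cd^{-m}$ and Hilbert–Schmidt norm at most $Cd^{1/2-m}$. For $g\in\mathcal G$ supported on $S$,

$$|\langle\xi,g\rangle_n|\le\|P_S\xi\|_n\|g\|_n+\max_{j\in S}\|E_j^*(I-P_S)\xi\|_{\mathcal H}.$$

For a linear map $V$, the variable $\|V\xi\|$ has mean at most $\|V\|_{\rm HS}/\sqrt n$. By convex concentration, it has sub-Gaussian deviations of scale $\|V\|_{\rm op}/\sqrt n$. Taking maxima over $S$ and $j$, and writing $\hat r=\sup_{\mathcal G}\|g\|_n$, we get

$$\mathfrak R(\mathcal G)\le C\,\mathbb E\hat r\,\sqrt{(\ell d+\Lambda)/n}+Cd^{-m}\sqrt{(d+\Lambda)/n}.$$

By (13), $\mathbb E\hat r^2\le r^2+8\mathfrak R(\mathcal G)$. Solving for $\mathfrak R(\mathcal G)$ proves the second bound. The same argument with $P_S=0$ proves the first. □

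*Remark* For fixed $s$, let $\hat f$ minimize $\mathcal E_n$ over $\mathcal F_s$. Then $\mathcal L_n(t(\hat f-f^*))\le0$ for $0\le t\le1$. Apply Lemma 3 with $\ell=2s$ and $d=\lceil n^{1/(2m+1)}\rceil$. Together with (4) and (13), it rules out $\|t(\hat f-f^*)\|_2^2=C(d+\log p)/n$ for large $C$, with probability at least $1-\delta$. This gives the first row of Table 1.

*Proof of Theorem 2* (i) Constants may now depend on $\delta$. With $\rho=1$, we have $\|f\|_{\mathcal H,1}\le I_n(f)\le\sqrt2\|f\|_{\mathcal H,1}$. Let

$$\mathcal T=\{\Delta:\|\Delta\|_{\mathcal H,1}\le4s,\ \|\Delta\|_2\le r\},$$

where $r=\infty$ under (H) and $r=C_1^{3/4}\sqrt{R_n}$ under (M).

Apply Lemma 3 with $\mathcal S$ consisting of the single set $\{1,\dots,p\}$. Under (H), use its first bound. Under (M), use its second bound with $d=\lceil(n/p^2)^{1/(2m+1)}\rceil\ge\log p$. By (13), with probability at least $1-\delta$,

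$$\sup_{\mathcal T}|\mathcal L_n-\mathcal L|\le CC_1^{3/4}R_n.$$

By convexity, every $f$ on the segment from $f^*$ to $\hat f$ has objective value at most that of $f^*$. As long as $\Delta=f-f^*\in\mathcal T$, a large $C_1$ therefore gives

$$\mathcal R(f)+\lambda\|f\|_{\mathcal H,1}\le CC_1^{3/4}R_n+\sqrt2C_1R_n\le2C_1R_n.$$

Hence $\|\Delta\|_{\mathcal H,1}\le3s$. Under (M), (4) also gives $\|\Delta\|_2^2\le CC_1R_n<r^2$. The segment never reaches the boundary of $\mathcal T$, so $\mathcal R(\hat f)\le2C_1R_n$.

(ii) Under (H), use the design of Step 2. For any $\omega$, the smallest penalty of a component $\beta Z_{h,l}$ is $|\beta|$ times a factor common to all components. Every two-norm fit thus lies on the path of the single penalty $\sum_j\|f_j\|_2$, and Theorem 1 applies.

Under (M), use the design of Step 3 with true index $h=(1,(1,\dots,1))$. Let $f$ be $h$-accurate, and let $j$ denote the covariate $X_{1,1}$. For $\eta$ small relative to $t^2$, (11) shows that $f_j$ is within $A/4$, in $L^2$ on the grid, of the alternating sequence $A(-1)^i$. With high probability the grid counts are within a factor two of their means, and then $\|f_j\|_n\ge A/4$.

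The $m$th differences of $f_j$ on the grid have root mean square at least $A$. By their integral representation and Cauchy–Schwarz, this root mean square is at most $Cd^{-m}\|f_j\|_{\mathcal H}$. Hence $\|f_j\|_{\mathcal H}\ge cAd^m$.

Take $\bar u$ from Lemma 2 with $\mathcal U$ the whole set. By (9), there is a constant $c_1>0$ such that $g=c_1A\bar u$ has no larger penalty than $f$, for every $\omega$. The final comparison in Step 3 then gives $\mathcal E_n(g)<\mathcal E_n(f)$, once $t$ and then $\eta$ are small. □

*Proof of Proposition 2* Round $s$ down to an even integer. Use the design of Sect. 3 with $d=N=1$ and $\pi=\gamma s\lambda$. Keep only the $s$ covariates belonging to one index $h$, and let $f^*=f^h$.

Suppose that $\mathbb E\psi(f-f^*)\le\pi A^2/4$. Proposition 1 gives $\lambda I_n(f)\ge s\lambda A/2$. On $\{L=0\}$ we have $f-f^*=\beta u_h$ with $\beta^2\le\pi$. By (5), these observations lower $\mathcal L_n$ by at most $O_{\mathbb P}(\sqrt{\pi/n})=o_{\mathbb P}(\pi)$, uniformly in $f$.

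With high probability, therefore, $\mathcal L_n(f-f^*)\ge-C\pi$ for all such $f$, while $\mathcal L_n(-f^*)\le4\pi$. For small $\gamma$, the zero function has a smaller objective value than $f$. The claim follows from (4). □

*Proof of Theorem 3* (i) For $p\le n^{1/3}$, Theorem 2(i) gives the first term of the minimum. For $p>n^{1/3}$, the second term is at most a constant times the first. It remains to attain the second term.

Let covariate 1 be active, and put

$$\lambda=C_1\{n^{-2m/(6m+1)}+(\log p/n)^{1/3}\},\qquad w=\max(\|f^*\|_2,\lambda),\qquad\rho=\lambda w.$$

For large $n$ we have $\lambda^2\le\rho\le\lambda\le1$. Let $\mathcal G$ be the class in Lemma 3 with $\mathcal S=\{\{1,j\}:j\le p\}$ and $r=\sqrt\rho$. For $d=\lceil\rho^{-1/(2m)}\rceil$,

$$\frac{\rho(d+\log p)}n\le\frac{2\lambda^{1-1/(2m)}+\lambda\log p}n\le\frac{3\lambda^4}{C_1^3}.$$

Hence $\mathfrak R(\mathcal G)\le CC_1^{-3/2}\lambda^2$.

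Let $\mathcal T=C_2B\operatorname{conv}(\mathcal G)$, where $C_2\ge1$ is a sufficiently large numerical constant and $B>2$ is fixed below. Choose $C_1$ large in terms of $B$ and $\delta$. By (13) and the Markov and Chebyshev inequalities, with probability at least $1-\delta$,

$$\sup_{\mathcal T}|\mathcal L_n-\mathcal L|\le\lambda^2,\qquad\sup_{g\in\mathcal T}\big|\|g\|_n^2-\|g\|_2^2\big|\le\frac{\lambda^2}2,\qquad\big|\|f^*\|_n^2-\|f^*\|_2^2\big|\le\frac{w^2}2. \tag{14}$$

We work on this event. For $g$ supported on some $\{1,j\}$,

$$\|g\|_{\mathcal H,1}\le1\ \text{ and }\ \|g\|_n^2\le\rho/2\quad\Longrightarrow\quad g\in\mathcal G. \tag{15}$$

Otherwise we could shrink $g$ strictly until $\|g\|_2^2=\rho$, contradicting (14).

Put $e=f^*/\|f^*\|_n$ if $\|f^*\|_2\ge\lambda$, and $e=0$ otherwise. Define $\mathcal D(f)=I_n(f)-\langle e,f\rangle_n\ge0$. Then

$$\|e\|_{\mathcal H}\le\sqrt2/w,\qquad I_n(f^*)\le2w,\qquad\mathcal D(f^*)\le2\lambda.$$

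Let $J_j$ be the $j$th summand of $I_n(f)$, and put $b_j=\langle e,f_j\rangle_n$. Since $J_j^2-b_j^2\le2J_j(J_j-b_j)$, Cauchy–Schwarz gives

$$\sum_j\big\{\|f_j-b_je\|_n^2+\rho\|f_j\|_{\mathcal H}^2\big\}^{1/2}\le\{2I_n(f)\mathcal D(f)\}^{1/2}. \tag{16}$$

Let $f$ lie on the segment from $f^*$ to $\hat f$, and put $\Delta=f-f^*$. Suppose that

$$\|\Delta\|_n+\mathcal D(f)\le B\lambda. \tag{17}$$

Then $I_n(f)\le3Bw$. The right side of (16) is at most $\sqrt6B\sqrt\rho$, and $\sum_j\|b_je\|_{\mathcal H}\le3\sqrt2B$. By (15), $\sum_j(f_j-b_je)$ lies in a numerical multiple of $B\operatorname{conv}(\mathcal G)$. The remaining part of $\Delta$ is $\langle e,\Delta\rangle_ne$ if $e\ne0$, and $-f^*$ if $e=0$. It lies in $2B\mathcal G$ in both cases. Thus $\Delta\in\mathcal T$.

Comparing objective values and using (14), we obtain

$$\mathcal R(f)+\lambda I_n(f)\le\lambda I_n(f^*)+\lambda^2.$$

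This first gives $I_n(f)\le3w$. By (16), $\|f\|_{\mathcal H,1}\le\sqrt{6B}$, so $\|\Delta\|_\infty\le C\sqrt B$. Subtracting $\lambda\langle e,f\rangle_n$ from the same inequality gives

$$\mathcal R(f)+\lambda\mathcal D(f)\le3\lambda^2+\lambda\|\Delta\|_n\le4B\lambda^2.$$

Now (4), (14) and the supremum bound yield $\|\Delta\|_n^2\le CB^{3/2}\lambda^2$. The left side of (17) is therefore at most $CB^{3/4}\lambda$.

Fix $B$ so that $CB^{3/4}<B$. Inequality (17) holds at $f^*$ and can never become an equality on the segment. It therefore holds at $\hat f$, and $\mathcal R(\hat f)\le4B\lambda^2$.

(ii) We first choose $d$, $N$ and an encoding of the variables (3).

- If $\log p\le n^{1/(6m+1)}$, let $N$ be the largest power of two not exceeding $\min(p,n^{2m/(6m+1)})$, and let $d=\lceil(n/N^2)^{1/(2m+1)}\rceil$. Use the $N$ covariates $v(T,\zeta_k)$.
- Otherwise, let $d=\lfloor\frac12\log_2p\rfloor$, and let $N$ be the largest power of two not exceeding $(n/d)^{1/3}$. Use the $N2^d\le p$ covariates $(1+u_h)/4$.

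The covariates take these values on an independent event $G$ of probability $1/2$. Off $G$, they all equal one common value, which is uniform on $\{0.6,\ 0.7,\ 0.9-\iota,\ 0.9+\iota\}$. The small number $\iota>0$ is chosen below.

Put $R=dN/n$ and $r=\sqrt{\eta R}$. In both cases $R\asymp R_n^{(1)}$ and $N^2R\le C$. Each $u_h1_G$ is a centered function of a single covariate, with $\mathcal H$-norm at most $C/\sqrt{NR}$. This follows from (9) in the first case and from $NR\le C$ in the second. Lemma 1 applies to the $2dN+4$ cells of this design.

The signal has a large smooth part and a small steep part. Fix a smooth $\phi$ supported in $[0.55,0.75]$ with $\phi(0.6)=1$ and $\phi(0.7)=-1$. Define

$$\Gamma(\iota)=\sup_{\|g\|_{\mathcal H}\le1}\{g(0.9+\iota)-g(0.9-\iota)\}.$$

This function is positive and continuous, and tends to zero with $\iota$. Multiply a maximizer by a fixed smooth cutoff, take its odd part about $0.9$, and rescale. This gives $\chi$ supported in $[0.8,1]$ with

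$$\|\chi\|_{\mathcal H}\le1/2,\qquad\chi(0.9\pm\iota)=\pm c_0\Gamma(\iota),$$

where $c_0\in(0,1]$ depends only on $m$. Choose $\iota$ so that $c_0\Gamma(\iota)=6r$, and put $A=c_0/(2\|\phi\|_{\mathcal H})$. Let $f^*=A\phi+\chi$, as a function of the first covariate. Then $f^*\in\mathcal F_1$.

Suppose that $\mathbb E\psi(f-f^*)\le r^2$. The four cells off $G$ have mass $1/8$ each, so $|f-f^*|\le3r$ on them. In particular, the values of $f$ on the last two cells differ by at least $6r$. Together with (5) and (6), this gives

$$\sum_j\|f_j\|_n\ge(A-3r)\|\phi\|_n,\qquad\sum_j\|f_j\|_{\mathcal H}\ge c_0,\qquad\mathcal L_n(f-f^*)\ge-C\sqrt\eta\,R. \tag{18}$$

We construct one competitor that is no worse in the first two quantities and strictly better in the third. Apply Lemma 2 to the functions $u_h1_G$, with $\mathcal U$ the whole set. Put $\theta=t\sqrt{NR}$, $\kappa=3r+8\theta^2/A$, and

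$$g=\frac1N\sum_{k=1}^Ng_k,\qquad g_k=(A-\kappa)\phi+\theta u_{h_k}1_G.$$

Here $g_k$ is assigned to the covariate that encodes $u_{h_k}$, and these covariates are distinct. With high probability $\|\phi\|_n^2\ge1/8$. The two parts of $g_k$ have disjoint supports on the design, so for large $n$ and small $t$,

$$\|g_k\|_n^2\le\{(A-\kappa)^2+8\theta^2\}\|\phi\|_n^2\le(A-3r)^2\|\phi\|_n^2,\qquad\|g_k\|_{\mathcal H}\le c_0/2+Ct\le c_0.$$

By (18) and the monotonicity and subadditivity of $\omega$, the penalty of $g$ is at most

$$\omega\big((A-3r)\|\phi\|_n,\ c_0\big)\le\sum_j\omega(\|f_j\|_n,\|f_j\|_{\mathcal H}).$$

Finally, $g-f^*=\theta\bar u-\kappa\phi-\chi$. We have $\theta\sqrt{d/n}=tR$ and $\|\theta\bar u\|_2^2\le t^2R$. Since $N^2R\le C$, we also have $\|\kappa\phi+\chi\|_2\le C(\sqrt\eta+t^2)\sqrt R$. Inequalities (6)–(8) yield

$$\mathcal L_n(g-f^*)\le\{-ct+Ct^2+C\sqrt\eta+o(1)\}R.$$

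Choose $t$ and then $\eta$ small. By (18), $\mathcal E_n(g)<\mathcal E_n(f)$, so $f$ is not a two-norm fit. The conclusion follows from (4). □
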